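# The optimal storage capacity of Potts networks with bounded connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Potts model of semantic memory when each module receives input from a fixed number $c$ of other modules, there is no self-coupling, and the number $S$ of states per module diverges. For independent uniform patterns, we prove that no real pairwise weights keep a fixed fraction of the patterns strictly stable beyond a load of order $S^{2-1/c}$. The quadratic law found at large connectivity thus fails by a power of $S$. On any fixed graph of minimum degree $c\ge4$, symmetric weights store every pattern without error at a load of this order. In a fully connected network of $N$ modules, symmetric weights with four values retrieve most patterns from any two clamped features, in two sweeps, at a load of the optimal order $S^{2-1/(N-1)}$. No weights can do this in one step beyond order $S^{3/2}$. For patterns of fixed sparseness on a regular graph, the least possible error is a staircase function of the exponent of the load, which we determine away from its jumps.

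## I. INTRODUCTION

A concept can be described by a list of features, each represented in a different cortical module. Kropff and Treves [1], building on the network of Kanter [2], reduce each module to a Potts unit with $S$ active states. For Hebbian weights, $c$ inputs per module and sparseness $a$, they obtain a capacity of order
$$\frac{cS^2}{a\ln(S/a)}. \tag{1}$$
They find this law from full connectivity down to high dilution, single out large $S$ as the limit relevant to multimodular networks, and conclude that the number of concepts grows quadratically with $S$. Naim et al. [3] extend the analysis to intermediate connectivity.

These calculations send the connectivity to infinity before $S$. A concept, however, may have only a few features, each with very many possible values. Here we ask how far any learning rule can go in that opposite limit.

Existing results on optimal weights do not answer the question. Gardner's method [4], applied to Potts units by Nadal and Rau [5], needs many inputs. The recent sharp thresholds for winner-take-all linear memories [6, 7] concern Gaussian embeddings of diverging dimension. For fixed $c$, the best general upper bound we know comes from counting regions of weight space, as in [8], and is of order $S^2$.

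On the constructive side, the clipped rule of Willshaw et al. [9] stabilizes a *typical* pattern up to a load of order $S^{2-1/c}$. This follows from the classical analysis of that rule [10, 11]. Its modular form is the clique network of Gripon and Berrou [12], studied rigorously at logarithmic activity in [13]. At such a load almost all synapses are unused, so one might expect optimized real weights to do much better.

We prove that they gain at most a constant factor. We also show that two much stronger requirements cost only a constant factor: storing all the patterns (on a fixed graph with $c\ge4$), and retrieving most of them from two clamped features (in a fixed, fully connected network). To our knowledge all three results are new.

Section II defines the model and Section III proves the upper bound. Sections IV and V give the two constructions. Section VI treats sparse patterns on diluted networks, and Section VII states the consequence for the information stored per synapse.

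## II. $S$-STATE NETWORKS WITH BOUNDED CONNECTIVITY

There are $N$ modules with states $\sigma_i\in\{0\}\cup[S]$, where $[S]=\{1,\dots,S\}$ and $0$ is the silent state. The $p$ patterns $\xi^\mu$ have independent entries, equal to $0$ with probability $1-a$ and to each active state with probability $a/S$. We take $a=1$ except in Section VI.

Module $i$ receives input from a set $\partial i$ of other modules, chosen independently of the patterns. Its local fields are
$$h_i^0=0,\qquad h_i^k=\sum_{j\in\partial i,\ \sigma_j\neq0}J_{ij}(k,\sigma_j)-U\quad(k\in[S]).$$
The weights are *symmetric* if $J_{ij}(k,l)=J_{ji}(l,k)$. An updated module moves to a state of largest field, with ties broken arbitrarily.

A pattern is *stable at $i$* if, when the network is in that pattern, $\xi_i^\mu$ is the unique state of largest field at $i$. It is *stable* if this holds at every module. Uniqueness and the absence of self-coupling are both needed, since otherwise every configuration could be made stable.

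Our constructions use symmetric weights and a common threshold $U$. The upper bounds allow asymmetric weights and state-dependent thresholds, which can be absorbed into the weights from one active input. A fixed order for breaking ties amounts to a small change of thresholds, so it is covered too.

For a module with $c$ inputs we measure the load by
$$\lambda=\frac p{S^2},\qquad \kappa=S\lambda^c,\qquad\text{so that}\qquad p=\kappa^{1/c}S^{2-1/c}. \tag{2}$$
Here $\lambda$ is the mean number of patterns that use a given synapse. For small $\lambda$, about $\kappa$ states have occurred together with each of $c$ given input values.

Limits are taken as $S\to\infty$ with $c$ fixed, and "w.h.p." means with probability tending to one. The letter $e$ denotes Euler's number. The transmission efficacy of [1] is set to one.

## III. UPPER BOUND FOR ARBITRARY WEIGHTS

Consider one module with $c$ inputs. Let $X$ be the largest number of patterns that can be made stable at it simultaneously, by real weights chosen with full knowledge of the patterns.

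**Theorem 1.** *Let $a=1$.*

*(a) For every $c\ge1$ and $\varepsilon>0$ there is $\kappa_0(c,\varepsilon)$ such that, if $\kappa\ge\kappa_0$, then $X\le\varepsilon p$ w.h.p.*

*(b) There is an absolute constant $C$ such that, if $c\ge2$ and $\kappa\ge Cc^5$, then $X\le(1-\frac1{5c})p$ w.h.p.*

The proof compares stored inputs with inputs obtained by exchanging features between patterns that have the same output. Such exchanges conserve the total field. A stored input must beat the competing states, whereas most recombined inputs cannot. The strength of the competition therefore distinguishes stored inputs from recombined ones. We show that it can be measured with too few parameters to make this distinction.

### A. Reference classes

Changing one pattern changes $X$ by at most one, so the bounded differences inequality gives $X=\mathbb EX+o(p)$ w.h.p. Also, $\mathbb EX/p$ is nonincreasing in $p$, because a random subset of the patterns retains the stable fraction on average. It is therefore enough to bound $\limsup\mathbb EX/p$ at one fixed value of $\kappa$, with $p$ rounded down in Eq. (2).

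For $c=1$, the stable patterns all agree with a single map $[S]\to[S]$. Hence $\mathbb P(X\ge\varepsilon p)\le S^S2^pS^{-\varepsilon p}$, which tends to zero if $\kappa=p/S\ge2/\varepsilon$. From now on $c\ge2$.

Call the patterns with output $k$ the *class* $k$. By the Chernoff bound, w.h.p. every class has at least $n$ members, for some $n=(1-o(1))p/S$. We condition on the outputs and keep $n$ members of each class, which changes $X$ by $o(p)$. We take $n$ divisible by the finitely many block sizes used below.

We now have $S$ classes, each consisting of $n$ independent uniform inputs $x^\mu\in[S]^c$, with
$$n/S\to0,\qquad n^c/S^{c-1}\to\kappa.$$
Fix optimal weights as a function of these inputs, and write the fields as $h^k(x)=\sum_{j=1}^cJ_j(k,x_j)$.

Class $k$ is a *candidate* at $x$ if, for every $j$, some member of the class has the value $x_j$ at position $j$. Independently of the inputs, choose a uniformly random set $R$ of $\lceil\delta S\rceil$ *reference classes*, where $\delta$ is a small constant. Define
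$$F(x)=\max\{h^l(x):\ l\in R\text{ is a candidate at }x\},$$
with $\max\emptyset=-\infty$. Say that $x$ is *high* for $k$ if $h^k(x)>F(x)$. Put $g=\delta\kappa$.

Choose a class $k\notin R$ uniformly. Form an input by taking its first $j$ entries from one uniform member of the class, and each remaining entry from a further independent uniform member. Let $q_j$ be the probability, over all the randomness, that this input is high for $k$. Thus $q_c$ refers to stored inputs and $q_1$ to fully recombined ones.

**Lemma 1.** $q_c\ge\mathbb EX/p-o(1)$ *and* $q_1\le1/g+o(1)$.

*Proof.* A stable pattern outside the reference classes is high for its class. Since $R$ is independent of the inputs and weights, the first inequality follows.

For the second, fix the inputs and a point $x$, and order the candidates at $x$ by decreasing field. A candidate for which $x$ is high lies outside $R$ and precedes every reference candidate. The expected number of these is at most $\sum_{r\ge1}(1-\delta)^r=(1-\delta)/\delta$.

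Except with probability at most $cn/S$, each entry of the sampled input occurs at its position in exactly one member of the sampled class. Any pair $(k,x)$ with this property and $k\notin R$ is sampled with probability $1/((S-|R|)n^c)$. Summing over $x$ gives
$$q_1\le\frac{cn}S+\frac{1-\delta}{\delta}\,\frac{S^c}{(S-|R|)n^c}=\frac1g+o(1).\qquad\square$$

### B. A symmetry lemma

Split each class outside $R$ at random into ordered *blocks* of $b$ members. A block is a $b\times c$ array whose rows are inputs. A *probe* is a choice of one cell in each column, and it reads an input off the array. A *test* consists of:

- a set of $m\ge2$ probes;
- a group $\Gamma$ of permutations of the cells, preserving each column and the set of probes;
- a list of strict inequalities, each comparing the sums of $F$ over two disjoint sets of probes.

An array *passes* if all the inequalities hold. We require that, for every array $Y$ and every function $F:[S]^c\to\mathbb R\cup\{-\infty\}$, the array $\gamma Y$ passes for at most one $\gamma\in\Gamma$.

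If $F$ were independent of the blocks, a block would pass with probability at most $1/|\Gamma|$. A symmetrization argument in the manner of Vapnik and Chervonenkis [14] shows that optimizing the weights gains little.

**Lemma 2.** *Let $g\ge1$ and $0<\eta<1$. Put $D=mg/\eta$ and $\omega=3bc\delta$. Suppose that $\omega\le1$ and*
$$\omega\ln\frac{2e(3D)^m}{\omega}\le\eta^2. \tag{3}$$
*Then a uniformly chosen block passes with probability at most $1/|\Gamma|+2\eta+o(1)$.*

*Proof.* The $Z=(S-|R|)n/b$ blocks are independent uniform arrays, independent of the reference classes. We may generate them as $\gamma_1Y_1,\dots,\gamma_ZY_Z$, with the $Y_z$ uniform arrays and the $\gamma_z$ uniform in $\Gamma$, all independent.

Each class is a candidate at no more than $n^c$ inputs. A probe therefore has on average at most $|R|(n/S)^c=g+o(1)$ reference candidates. Call a block *light* if the numbers of reference candidates of its probes add up to at most $D$. This property is invariant under $\Gamma$. By Markov's inequality it fails with probability at most $\eta+o(1)$.

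Condition on $R$, on the inputs in the reference classes, and on all the $Y_z$. The function $F$ depends only on the weights $J_j(l,x_j^\mu)$ with $l\in R$ and $\mu$ in class $l$. For large $S$ there are at most $cn|R|\le\omega Z$ of these.

For a light block, consider all sums, with coefficients $\pm1$, of at most $m$ of the reference candidates' fields at its probes. These are at most $(2D+1)^m\le(3D)^m$ linear forms in the weights. Their signs determine a maximizing candidate at each probe that has one, and then the outcome of the test on every $\gamma Y_z$. Probes without a reference candidate have $F=-\infty$ whatever the weights.

We use the standard bound for hyperplane arrangements: $M$ linear forms in $W\le M$ real variables take at most
$$\sum_{i\le W}2^i\binom Mi\le(2eM/W)^W$$
sign vectors in $\{-,0,+\}^M$. Here $M\le(3D)^mZ$ and $W\le\omega Z$. By Eq. (3), all choices of weights together produce at most $\exp(\eta^2Z)$ sign vectors.

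For a fixed sign vector, the light blocks pass independently, each with probability at most $1/|\Gamma|$ over its $\gamma_z$. By Hoeffding's inequality, more than $(1/|\Gamma|+\eta)Z$ of them pass with probability at most $\exp(-2\eta^2Z)$. A union bound excludes this for all weights at once, except with probability $\exp(-\eta^2Z)=o(1)$. Adding the blocks that are not light proves the lemma. $\square$

Given the inputs and $R$, the rows of a uniform block are $b$ members sampled without replacement from a uniform class outside $R$. Below we treat them as independent samples from that class, at a cost $O(b^2/n)=o(1)$ in probability.

### C. Storing nearly all the patterns

*Proof of Theorem 1(b).* Take $b=c$, index rows and columns modulo $c$, and define
$$Y'_{r,j}=Y_{j-r,\,j}.$$
The map $Y\mapsto Y'$ is an involution that permutes each column. Each row of $Y'$ takes its entries from $c$ different rows of $Y$. Let $\Gamma$ be the group of order two that the map generates. The $m=2c$ probes are the rows of $Y$ and of $Y'$, and the test is
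$$\sum_rF(Y_r)<\sum_rF(Y'_r).$$
The arrays $Y$ and $Y'$ cannot both pass.

Suppose that a block of class $k$ has all rows of $Y$ high and no row of $Y'$ high. Since $h^k$ is a sum over columns,
$$\sum_rF(Y_r)<\sum_rh^k(Y_r)=\sum_rh^k(Y'_r)\le\sum_rF(Y'_r),$$
so the block passes. Whenever Lemma 2 applies, we obtain
$$1-c(1-q_c)-cq_1\le\tfrac12+2\eta+o(1). \tag{4}$$

Choose $\eta=1/16$, $g=8c$ and $\kappa=Cc^5$. Then $\omega=24/(Cc^2)$ and $D=256c^2$. The left side of Eq. (3) becomes
$$\frac{24}{Cc^2}\left[\ln\frac{eCc^2}{12}+2c\ln(768c^2)\right],$$
which tends to zero as $C\to\infty$, uniformly in $c\ge2$. Lemma 2 thus applies for a large absolute $C$. Equation (4) and Lemma 1 give $\mathbb EX/p\le1-1/(4c)+o(1)$. $\square$

### D. Storing a fixed fraction of the patterns

The previous test needs blocks made entirely of stable patterns to be common. When only a small fraction is stable, we recombine one position at a time.

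*Proof of Theorem 1(a).* Fix $2\le j\le c$ and $t\ge2$, and take $b=t+c-j$. For $r,s\in[t]$, let probe $(r,s)$ read
$$x_{rs}=(Y_{r,1},\dots,Y_{r,j-1},\ Y_{s,j},\ Y_{t+1,j+1},\dots,Y_{b,c}).$$
Let $\Gamma$ consist of the $t!$ permutations of the first $t$ cells of column $j$. The array passes if, for all distinct $r_1,\dots,r_\ell\in[t]$ with $\ell\ge2$,
$$\sum_{u=1}^\ell F(x_{r_ur_u})<\sum_{u=1}^\ell F(x_{r_ur_{u+1}}),\qquad r_{\ell+1}=r_1. \tag{5}$$
This is the strict form of cyclic monotonicity, familiar from optimal transport.

Suppose that $Y$ and $\gamma Y$ both pass, with $\gamma\ne1$, and take a nontrivial cycle of $\gamma$. Equation (5) for $Y$ along this cycle and for $\gamma Y$ along its reverse gives opposite strict inequalities. So we have a test.

If all the $x_{rr}$ are high and no $x_{rs}$ with $r\ne s$ is high, the block passes, because the two sums in Eq. (5) become equal when $F$ is replaced by $h^k$. Each $x_{rs}$ with $r\ne s$ is high with probability $q_{j-1}$.

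Now condition on the inputs, on $R$, on the class and on the last $c-j$ rows. The $t$ events "$x_{rr}$ is high" are then independent, with a common probability whose mean is $q_j$. By Jensen's inequality they all occur with probability at least $q_j^t$. Lemma 2 with $\eta=1/t!$ therefore gives
$$q_j^t\le t^2q_{j-1}+\frac3{t!}+o(1), \tag{6}$$
provided $\delta$ is small enough in terms of $c$, $t$ and $g$.

Put $\varepsilon_c=\varepsilon/2$. For $j=c,c-1,\dots,2$, choose $t_j\ge2$ with $4/t_j!\le\varepsilon_j^{t_j}$, and set $\varepsilon_{j-1}=1/(t_j^2\,t_j!)$. Next set $g=1/\varepsilon_1$. With $g$ fixed, the left side of Eq. (3) tends to zero with $\delta$. Choose $\delta$ so that Lemma 2 applies to all $c-1$ tests, and let $\kappa_0=g/\delta$.

At $\kappa=\kappa_0$, Lemma 1 gives $\limsup q_1\le\varepsilon_1$. Equation (6) then gives $\limsup q_j\le\varepsilon_j$ for $j=2,\dots,c$ in turn. Hence $\limsup\mathbb EX/p\le\varepsilon/2$. $\square$

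## IV. STORAGE WITHOUT ERRORS

Under the Willshaw rule, a pattern loses stability as soon as a wrong state has occurred together with each of its $c$ inputs. Summed over the patterns, the expected number of such coincidences at a module is of order $p\kappa$ or more. It is already unbounded beyond $p\sim S^{2-3/(c+1)}$.

Graded weights can resolve all these coincidences up to a load of the order in Theorem 1. We order the patterns by peeling, a device used in perfect hashing [15].

**Theorem 2.** *Let $a=1$ and fix an undirected graph on $N$ modules with minimum degree $c\ge4$. If $\kappa\le1/(3cN)$, then w.h.p. there are symmetric weights on this graph for which all $p$ patterns are stable.*

*Proof.* For each module $i$, fix a set $A_i$ of $c$ neighbours. Let $T$ be a set of patterns. A *rival* of $\mu$ in $T$ consists of a module $i$, an active state $k\ne\xi_i^\mu$, and patterns $\nu_j\in T$ for $j\in A_i$, not necessarily distinct, such that
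$$\xi_i^{\nu_j}=k,\qquad\xi_j^{\nu_j}=\xi_j^\mu.$$
A *core* is a nonempty set $T$ in which every member has a rival. We show that w.h.p. there is no core. Put $s=\lceil\ln^2S\rceil$ and $t_0=cs$, and note that $\lambda\le S^{-1/c}$.

*Small cores.* In a core of size $t$, each member shares at least $c\ge4$ of its entries with other members. Reveal the members in order. At least half of the shared entries, hence at least $2t$ entries, repeat an earlier value at the same module. Each repetition has conditional probability at most $t/S$. The expected number of cores of size $t$ is thus at most
$$\binom pt2^{Nt}(t/S)^{2t}\le(e2^N\lambda t)^t.$$
The sum over $1\le t\le t_0$ tends to zero.

*Large cores.* Suppose there is a core, but none of size at most $t_0$. Fix one rival in the core for each member. Start a list with any member, and scan the list in order. When the rival of the scanned pattern uses unlisted patterns, append them. Call this an *expansion*.

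If the scan ended before $s$ expansions, the list would be a core of size at most $t_0$. So $s$ expansions occur, and they occur at positions among the first $cs$ of the list.

We bound the expected number of such histories. Given the listed patterns and the position scanned, the possible expansions are of three kinds.

1. The rival uses $c$ distinct new patterns. The expected number of choices is at most $NSp^cS^{-2c}=N\kappa$.
2. It uses $r<c$ new patterns and no listed one. Given $k$, this prescribes $r+c$ entries. The expected number is $O(Sp^rS^{-r-c})=O(\lambda)$.
3. It uses $r\ge1$ new patterns and a listed one. The listed pattern determines $k$, and each new pattern has at least two prescribed entries. The expected number is $O(t_0^c\lambda^r)=o(1)$.

The expected number of histories is therefore at most
$$p\binom{cs}s(N\kappa+o(1))^s\le p\,(e/3+o(1))^s\to0.$$

*The weights.* If there is no core, we can repeatedly remove a pattern that has no rival among those remaining. Number the patterns in the reverse order of removal, so that $\mu$ has no rival in $\{1,\dots,\mu\}$.

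Let $\tau_{ij}(k,l)$ be the first $\mu$ with $(\xi_i^\mu,\xi_j^\mu)=(k,l)$, or $p+1$ if there is none. Set $U=0$ and
$$J_{ij}(k,l)=N^{p+1}-N^{\tau_{ij}(k,l)}.$$
In pattern $\mu$, the field of the correct state at $i$ is positive, and it falls short of $|\partial i|N^{p+1}$ by at most $(N-1)N^\mu$. Every other active state has $\tau\ge\mu+1$ on some input, so its field falls short by at least $N^{\mu+1}$. $\square$

For a fully connected network with $N=c+1\ge5$, Theorems 1(b) and 2 place the error-free capacity $p_c$, as $S\to\infty$, in the range
$$(3cN)^{-1/c}\ \le\ \frac{p_c}{S^{2-1/c}}\ \le\ (Cc^5)^{1/c}.$$
Both ends are $1+O(\ln N/N)$, so the prefactor too is determined for large $N$.

The restriction $c\ge4$ is necessary. Two patterns with equal inputs and different outputs appear once $p\gg S^{c/2}$, and $c/2<2-1/c$ for $c\le3$.

## V. RETRIEVAL FROM TWO FEATURES

The motivating example of [1] is the recall of an object from its shape and colour. We model such a cue by clamping two modules to their values in a pattern, and starting all other modules in the silent state. A *sweep* is a sequence of single-module updates that includes every unclamped module.

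The first module to be updated has only two active inputs. By Theorem 1(a) with $c=2$, once $p\gg S^{3/2}$ the correct state is its unique best choice for only $o(p)$ patterns, whatever the weights. At higher loads a network can succeed only by first entering states that do not belong to the pattern. We now arrange for it to do so.

**Theorem 3.** *Let $a=1$ and $0<\varepsilon<1$, and let the network be fully connected, with $N=c+1\ge3$. Suppose that*
$$S\le p\le\frac{\varepsilon^3}{100N^6}\,S^{2-1/c}.$$
*There is a randomized learning rule, with $U=0$ and symmetric weights in $\{0,1,2,c+\frac12\}$, under which each pattern has both of the following properties with probability at least $1-\varepsilon$.*

*(i) It is stable.*

*(ii) From any two of its features as a cue, and for every order of updates and every way of breaking ties, the network reaches the pattern within two sweeps and stays there.*

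For fixed $N$ and $\varepsilon$, Theorem 1(a) shows that this load has the optimal order. The statement also holds when $N$ depends on $S$. With $N=\lceil\ln S\rceil$ it gives a load of order $S^2/\ln^6S$, while two features can identify at most $S^2$ patterns.

Iterative retrieval in sparse memories was studied in [16], and random binding codes in a separate layer appear in [17]. Our intermediate codes need no additional modules. They contain a hash of one feature, which makes them recoverable from the cue, and a random label, which makes them nearly as informative as a true feature.

### A. Proxy states

Put
$$H=\left\lceil\frac{6N^2p}{\varepsilon S}\right\rceil,\qquad Q=\left\lceil\frac{3N^2S^{1/c}}\varepsilon\right\rceil.$$
Since $H\le7N^2p/(\varepsilon S)$ and $Q\le4N^2S^{1/c}/\varepsilon$, the hypothesis gives
$$N^2HQ\le\varepsilon S/3. \tag{7}$$
In particular $H,Q\le S$ and $\lambda\le H/S\le1/Q$. A uniform state has a given residue modulo $H$ with probability at most $2/H$.

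In each module $i$, *reserve* $cHQ$ of the $S$ active states and name them by triples $(j,u,\ell)$. Here $j\ne i$ is a module, $u$ is a residue modulo $H$, and $\ell\in[Q]$. The other active states are *ordinary*. A pattern is *admissible* if all its entries are ordinary. The rule ignores the other patterns.

Draw independent uniform labels $\ell_i^\mu\in[Q]$. The *proxy* of $\mu$ at $i$, *keyed* to $j$, is the reserved state
$$\pi_{ij}^\mu=(j,\ \xi_j^\mu\bmod H,\ \ell_i^\mu).$$
For every admissible $\mu$, every $i$, and all $m,j\ne i$, set
$$J_{im}(\xi_i^\mu,\xi_m^\mu)=2,\qquad J_{im}(\pi_{ij}^\mu,\xi_m^\mu)=\begin{cases}c+\frac12,&m=j,\\1,&m\ne j.\end{cases}$$
The transposed entries receive the same values, and all other weights are zero. Weights are set, not accumulated. A nonzero value depends only on the two states involved, so different patterns never conflict.

### B. Good patterns

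Call $\mu$ *good* if the following hold.

- **(G1)** It is admissible.
- **(G2)** There are no $\nu\ne\mu$ and $m\ne j$ with $\xi_m^\nu=\xi_m^\mu$ and $\xi_j^\nu\equiv\xi_j^\mu\pmod H$.
- **(G3)** Let $i$ be any module, and let each $m\ne i$ hold either $\xi_m^\mu$ or a proxy $\pi_{mj}^\mu$ with $j\ne i$. Then no ordinary state $z\ne\xi_i^\mu$ of $i$ has nonzero weights to all these $c$ states.

**Lemma 3.** *Each pattern is good with probability at least $1-\varepsilon$.*

*Proof.* By Eq. (7), (G1) fails with probability at most $\varepsilon/3$. Condition (G2) fails with probability at most $2N^2p/(SH)\le\varepsilon/3$.

Condition on an admissible $\xi^\mu$ and its labels. Fix $i$, $z$ and the $c$ states in (G3). Each nonzero weight requires a *witness* $\nu\ne\mu$ that has $\xi_i^\nu=z$ and shares the relevant feature or proxy with $\mu$. Partition the $c$ modules into groups according to their witnesses.

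Consider a group with $f$ features and $v$ proxies. If $f\ge1$, its expected number of witnesses is at most
$$pS^{-1-f}Q^{-v}=\lambda S^{1-f}Q^{-v}\le Q^{-f-v}.$$
If $f=0$, a witness must also match a residue at some module $j\ne i$. The expected number is then at most $pS^{-1}(2/H)Q^{-v}\le Q^{-v}$.

Distinct witnesses are independent, so each partition contributes at most $Q^{-c}$. There are at most $N^c$ partitions, $N^c$ choices of the $c$ states, and $NS$ choices of $(i,z)$. Thus (G3) fails with probability at most
$$NS(N^2/Q)^c\le N(\varepsilon/3)^c\le\varepsilon/3.\qquad\square$$

### C. Dynamics

*Proof of Theorem 3.* Let $\mu$ be good and consider an update of module $i$. Suppose that $f\ge2$ of the other modules hold their features in $\xi^\mu$, that $v$ hold proxies of $\mu$ not keyed to $i$, and that the rest are silent. The fields at $i$ are as follows.

1. The correct state $\xi_i^\mu$ has field $2f+v$. This equals $f+c$ if $f+v=c$, and is at most $f+c-1$ otherwise.
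2. Any other ordinary state has field at most $f+c-1$. If $f+v<c$, this follows from the bound $2f+v$. If $f+v=c$, it follows from (G3).
3. A proxy of $\mu$ keyed to one of the $f$ modules has field $(c+\frac12)+(f-1)=f+c-\frac12$.
4. Any other reserved state $(j,u,\ell)$ has field at most $f+c-1$.

To check the last claim, recall that weights between reserved states vanish. If the state does not receive the weight $c+\frac12$, its field is at most $f$. If it does, then $j$ holds $\xi_j^\mu$ and $u\equiv\xi_j^\mu$. A further nonzero weight from a feature $\xi_m^\mu$ would require a pattern $\nu$ with $\xi_m^\nu=\xi_m^\mu$ and $\pi_{ij}^\nu=(j,u,\ell)$. By (G2) this forces $\nu=\mu$, which is case 3. Hence the field is $c+\frac12\le f+c-1$.

We conclude that $i$ takes its correct state if no other module is silent. Otherwise it takes a proxy of $\mu$ keyed to a module that holds a feature. The case $f=c$ proves (i).

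For (ii), two properties hold initially and, by what we have just shown, are preserved by every update:

- each unclamped module is silent, holds a proxy of $\mu$ keyed to a cue module, or holds its correct state;
- if an unclamped module holds its correct state, then no module is silent.

After the first sweep no module is silent. From then on, every update puts a module in its correct state. $\square$

## VI. DILUTED NETWORKS WITH SPARSE PATTERNS

When $a<1$, the number of active inputs to a module varies from pattern to pattern, and some errors are unavoidable. Theorem 1(a) identifies which ones. Let $\mathcal E$ be the minimum, over all weights and thresholds, of the fraction of pairs $(\mu,i)$ such that $\xi^\mu$ is not stable at $i$.

**Theorem 4.** *Fix $0<a\le1$, $c\ge1$ and $1<\theta<2$, with $1/(2-\theta)$ not an integer. Let $p=\lfloor S^\theta\rfloor$. On any $c$-regular graph, with $N$ depending arbitrarily on $S$,*
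$$\mathbb E\,\mathcal E\ \longrightarrow\ a\,\mathbb P\left(\mathrm{Bin}(c,a)<\frac1{2-\theta}\right).$$
*The limit is attained by symmetric weights with two values.*

*Proof.* Put $r_0=\lceil1/(2-\theta)\rceil$. Then $S\lambda^r\to\infty$ for $r<r_0$, and $S\lambda^r\to0$ for $r\ge r_0$.

Fix a module $i$ and a set $A$ of $r<r_0$ of its inputs. Consider the patterns in which $i$ is active and the set of active inputs is exactly $A$. Their fraction tends to $a^{r+1}(1-a)^{c-r}$, and their active entries are independent and uniform.

If this fraction is positive and $r\ge1$, Theorem 1(a) with $r$ inputs shows that only $o(p)$ of these patterns can be stable at $i$. If $r=0$, they all produce the same fields, and the same conclusion holds. Summing over $A$ and averaging over $i$ gives the lower bound. The estimates are the same for every module, so they are uniform in $N$.

For the upper bound we use the Willshaw rule with inhibition. Let $J_{ij}(k,l)=1$ if the two states occur together in some pattern, and $J_{ij}(k,l)=-c$ otherwise. Let $U=r_0-\frac12$. An active state has positive field exactly when at least $r_0$ inputs are active and its weights to all of them equal $1$. Otherwise its field is negative.

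Suppose that a pattern has $r\ge r_0$ active inputs at $i$. Group them by witnesses, as in Lemma 3. A group of $f$ inputs has on average at most $\lambda S^{1-f}\le\lambda^f$ witnesses, since $\lambda\ge1/S$. A wrong active state therefore has positive field with probability at most $c^cS\lambda^r=o(1)$, and the pattern is stable at $i$ w.h.p.

If $r<r_0$, the module becomes silent. This is an error exactly when $\xi_i^\mu\ne0$. $\square$

Each time $\theta$ crosses a value $2-1/r$, the features supported by exactly $r$ active inputs are lost. Beyond $2-1/c$ the error is $a$, the same as for a network that is always silent.

## VII. INFORMATION CAPACITY

Kropff and Treves observe that Eq. (1) corresponds to a constant amount of information per synaptic variable. At bounded connectivity no weights achieve this.

For $a=1$, a pattern carries $N\log_2S$ bits, and a $c$-regular network has $NcS^2$ synaptic variables. By Theorem 1(a), at any load for which a fixed fraction of the patterns can be kept stable,
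$$\frac{pN\log_2S}{NcS^2}=O\left(S^{-1/c}\log S\right)\to0.$$
This holds even though the weights are real numbers of unlimited precision. The limit is set by the number $\kappa$ of states compatible with an input, which becomes large long before the synapses are used up.

## VIII. DISCUSSION

For a fixed number of interacting features and uniform random patterns, the capacity exponent of a Potts network is $2-1/c$, and no learning rule can raise it. This does not contradict the calculations or simulations of [1]. Our upper bound is asymptotic and concerns the regime in which $S^{1/c}$ is large. It shows that the quadratic law depends on the order of the limits.

Better weights can instead improve the quality of storage. On a fixed graph with $c\ge4$ they remove all errors. In a fixed, fully connected network, a different choice of weights makes any two features a sufficient cue for most patterns. For $N\ge4$, the second result separates recurrent from one-step retrieval by a power of $S$, against all choices of one-step weights.

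Several questions remain. We have not found the exact prefactor at fixed $c$. The weights in Theorem 2 have a very large range, and Theorem 3 assumes a correct cue that stays clamped. Finally, networks with hidden modules, or with the local feedback of [3], fall outside Theorem 1. For them stability alone is too weak a criterion, and an upper bound would have to address retrieval directly.
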